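# Contextual Pricing with Optimal Regret in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a sequence of items for a buyer whose value is an unknown linear function of $d$ features, and sees only whether each item sells. The best known regret over $T$ rounds is $O(d\log\log T+d\log d)$, due to Liu, Paes Leme and Schneider (2021). Its second term has no matching lower bound, and it dominates unless $T$ is exponential in a power of $d$. We remove this term and determine the leading constant. We give a polynomial-time algorithm with regret $d\log_2(2+\ln(T/d))+O(d)$ in every norm, and show that no randomized seller improves the leading term on the cube. For the Euclidean ball we also find the minimax rate, which is smaller: it is $O(d)$ whenever $T$ is polynomial in $d$. The algorithm raises the weight of each valuation according to the revenue that would have been lost under it, although the true loss is never observed.

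## 1 Introduction

A seller of differentiated goods, such as rental listings or advertising slots, rarely sees the same item twice and must generalize from features. The two possible errors are very different. A price slightly above the buyer's value forfeits the whole sale. A price below the value forfeits only the difference, but the seller never learns how large that difference was.

*Contextual pricing* formalizes this. There is an unknown vector $v\in\mathbb R^d$. In round $t$ an adversary reveals a context $x_t$, the seller posts a price $y_t$, and the item sells if $y_t\le u_t:=\langle v,x_t\rangle$. The seller observes only this bit and wants to minimize

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(u_t-y_t\,\mathbf 1\{y_t\le u_t\}\big).\tag{1}$$

**Cutting the Version Space and the $d\log d$ Term.** For $d=1$ the optimal regret is $\Theta(\log\log T)$ (Kleinberg and Leighton, 2003). In higher dimension, the standard approach maintains the convex set of vectors consistent with the feedback and chooses prices that shrink it. This first gave regret logarithmic in $T$ (Cohen et al., 2020; Lobel et al., 2018), then $O(d^4\log\log T)$ (Paes Leme and Schneider, 2018), and finally $O(d\log\log T+d\log d)$ (Liu et al., 2021). When $v$ lies in a cube, $d$ copies of the one-dimensional problem give a lower bound of $\Omega(d\log\log(T/d))$. For $T=\mathrm{poly}(d)$, the regret per dimension was therefore known only to lie between $\log\log d$ and $\log d$.

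**Charging Unobserved Losses and Our Results.** We close this gap. Our algorithm records which valuations remain possible, and also how much revenue each of them says we have lost.

| Horizon | Liu et al. (2021), upper bound | Minimax regret, cube | Minimax regret, Euclidean ball |
|---|---|---|---|
| $T=d^{\,k}$, fixed $k\ge 3/2$, $d\to\infty$ | $O(d\log d)$ | $(1+o(1))\,d\log_2\ln d$ | $\Theta(d)$ |
| $\ln T/\ln(ed)\to\infty$ | $O(d\log\log T+d\log d)$ | $(1+o(1))\,d\log_2\ln T$ | $(1+o(1))\,d\log_2\frac{\ln T}{\ln (ed)}$ |

*Table 1: The last two columns follow from Theorems 1 and 2.*

- In Section 4, we give an **algorithm with regret at most $d\log_2(2+\ln(T/d))+O(d)$ in every norm**, and less when the norm is close to Euclidean (Theorem 1). It can be implemented in polynomial time (Proposition 2).
- In Section 5, we prove **lower bounds with the same leading constant**, for randomized sellers and all $\ell_p$ balls with $2\le p\le\infty$ (Theorem 2). To our knowledge this constant had not been determined even for $d=1$.
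- Together, these give the **minimax regret on the cube and on the Euclidean ball for all $d$ and $T$**, up to absolute constants (Corollary 1).

**Relationship to Prior Work.** From Liu et al. (2021) we take enlarged version spaces at several scales and prices at low quantiles. Section 6 gives a detailed comparison. From Joshi et al. (2025), who study learning from demonstrations, we take the technique of raising the weight of hypotheses under which the learner would have erred, and paying for this with the weight of refuted hypotheses. A multiscale version of their technique appears in a withdrawn preprint of Dewasurendra (2026). Paes Leme et al. (2022) reweight log-concave densities for contextual search with the absolute loss.

Recent work obtains optimal regret for online inverse optimization (Sakaue, 2026a; Gupta et al., 2026), with related results for contextual search (Sakaue, 2026b). Bounds on total absolute error do not control (1), because an arbitrarily small overestimate loses a whole sale. Recent work on the pricing loss itself addresses corrupted feedback (e.g., Castiglioni and Stradi, 2026).

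## 2 Setting and Problem Definition

Let $B$ be the unit ball of a norm on $\mathbb R^d$. We assume that $v\in B$, that each context satisfies $|\langle\theta,x_t\rangle|\le1$ for all $\theta\in B$, and that the values $u_t$ are nonnegative. We write $B_p$ for the unit $\ell_p$ ball. Liu et al. (2021) state their upper bound for $B_2$ and $B_\infty$, and their lower bound for $B_\infty$.

**Definition 1 (Minimax Regret).** $R^*(B,T)$ is the infimum over randomized sellers of the supremum of $\mathbb E[\mathrm{Reg}_T]$ over admissible $v$ and contexts.

Our upper bounds allow adaptively chosen contexts. Our lower bounds use a fixed sequence.

*A stronger loss.* Since $u_t\le 1$, we have $\mathrm{Reg}_T\le\sum_t\ell_t$, where

$$\ell_t=\begin{cases}u_t-y_t&\text{if }y_t\le u_t\quad\text{(a sale)},\\ 1&\text{if }y_t>u_t\quad\text{(a refusal)}.\end{cases}\tag{2}$$

We bound this larger quantity. We allow negative prices, since posting $0$ instead gives the same feedback and no less revenue. If $x_t=0$ we post $0$ and skip the round.

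*Geometry.* We fix coordinates and a number $1\le\rho\le\sqrt d$ such that

$$B_2\subseteq B\subseteq\rho B_2.\tag{3}$$

John's theorem provides such coordinates for every norm. They give $\|v\|_2\le\rho$ and $\|x_t\|_2\le1$. For $T\ge d$, define

$$\Lambda=\log_2\left(2+\frac{\ln(T/d)}{1+\ln(d/\rho^2)}\right).\tag{4}$$

For $B_p$ with $p\ge2$ we take $\rho=d^{1/2-1/p}$, so that $\ln(d/\rho^2)=\frac2p\ln d$, and we write $\Lambda_p$ for (4).

## 3 Why Does Cutting Volume Cost $d\log d$?

This section gives intuition and is not used in the proofs.

Suppose a single value is known to lie in an interval of length $\omega$. The seller can walk up the interval in steps of $\omega^2$. The sales cost $O(1)$ in total, and the first refusal leaves an interval of length $\omega^2$. Each refusal therefore doubles the number of known digits.

In dimension $d$, one prices at a low quantile of $\langle\theta,x\rangle$, where $\theta$ is uniform on the version space enlarged by a margin $z$. The enlarged set always contains $v+zB$, so its log-volume can fall by only about $d\log(1/z)$.

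A cut makes progress when $z$ is small compared with the *standard deviation* of $\langle\theta,x\rangle$. The loss on a sale, however, is bounded only by the *width* of the version space. These can differ by a factor of $d$. In a cone of height one, the height of a uniform point has standard deviation below $1/d$, yet $v$ may sit at the apex. So margins of order $1/d$ are used already at constant width, and the budget becomes $d\log d$.

We avoid widths entirely. If $v$ is far out in the upper tail, a low price loses much more under $v$ than under a typical $\theta$. Reweighting each $\theta$ by its own hypothetical loss then moves mass toward $v$, whether or not we know that this has happened.

## 4 Pricing Algorithms

The algorithm combines several *levels*. Each level has a nonnegative potential $\Gamma$, which depends on $v$ and is used only in the analysis. Given a context, the level proposes a *floor* $b$ and reports a *slack* $\omega$, with two guarantees:

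- A refusal at the floor lowers $\Gamma$ by at least $1$.
- A sale at any price above the floor can be charged to $\Gamma$, up to an error of $\omega$.

Section 4.1 builds one simple level, and Section 4.2 builds one level for each scale. Section 4.3 shows how to pay for the slack. We drop the index $t$ within a round and write $\Delta$ for the change over that round.

### 4.1 Warm-up: An Asymmetric Perceptron

Level $0$ is a perceptron that treats the two kinds of error differently, as in apple tasting (Helmbold et al., 2000). It has a parameter $0<\varepsilon\le1$ and a vector $\hat v$, initially $0$. Set

$$b_0=\langle\hat v,x\rangle-\varepsilon,\qquad\omega_0=2\varepsilon,\qquad\Gamma_0=\|\hat v-v\|_2^2/\varepsilon^2 .$$

After a price $y\ge b_0$, its update is

$$\hat v\leftarrow\begin{cases}\hat v+(\varepsilon^2/2)\,x&\text{after a sale},\\ \hat v-\varepsilon x&\text{after a refusal at }y=b_0,\\ \hat v&\text{otherwise}.\end{cases}\tag{5}$$

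**Lemma 1.** Under (5), a refusal at $y=b_0$ gives $\Delta\Gamma_0\le-1$. A sale at $y\ge b_0$ gives $\Delta\Gamma_0\le\omega_0-(u-y)$.

*Proof.* After such a refusal, $\langle\hat v-v,x\rangle>\varepsilon$. Hence $\Delta\Gamma_0=-\frac2\varepsilon\langle\hat v-v,x\rangle+\|x\|_2^2\le-1$. After a sale,

$$\Delta\Gamma_0=\langle\hat v-v,x\rangle+\tfrac{\varepsilon^2}4\|x\|_2^2\le b_0+\varepsilon-u+\tfrac{\varepsilon^2}{4}\le 2\varepsilon-(u-y).\qquad\blacksquare$$

Always posting $b_0$ therefore has total loss at most $\rho^2/\varepsilon^2+2\varepsilon T$. Taking $\varepsilon=T^{-1/3}$ gives the following.

**Proposition 1.** $R^*(B_2,T)\le3T^{2/3}$.

### 4.2 A Weight Function for Each Scale

From now on assume $T\ge d$, and set

$$j_0=16+\lfloor\ln(\sqrt d/\rho)\rfloor,\qquad J=\max\{j_0,\lceil2\ln(T/d)\rceil\},\qquad\varepsilon=e^{-j_0}/2 .$$

There is a level for each integer $j_0\le j\le J$. It has margin $z_j=e^{-j}$ and coefficient

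$$c_j=\begin{cases}c(j)&j<J,\\ \sum_{i\ge J}c(i)&j=J,\end{cases}\qquad\text{where}\quad c(i)=\frac1{i^2\ln2}+\frac{400}{i^{5/2}} .$$

In particular $c_j\ge j^{-2}$. Level $j$ keeps a weight function $f_j$, initially the indicator of $2B$. Two operations change it.

- **Cut.** After a sale at price $y$, set $f_j(\theta)=0$ wherever $\langle\theta,x\rangle<y-z_j$. After a refusal, set $f_j(\theta)=0$ wherever $\langle\theta,x\rangle>y+z_j$.
- **Tilt.** After a sale at price $y$, multiply $f_j(\theta)$ by $\exp\big((\langle\theta,x\rangle-y)/c_j\big)$.

Every level is cut in every round, but at most one is tilted. Define

$$Z_j=\int f_j(\theta)\,d\theta,\qquad\Gamma_j=c_j\ln\frac{Z_j}{f_j(v)\,\mathrm{vol}(z_jB)} .$$

**Lemma 2.** Initially $\Gamma_j=c_jd\,(j+\ln2)$, and $\Gamma_j\ge0$ at all times. A cut alone never increases $\Gamma_j$.

*Proof.* The initial value is $c_j\ln\big((2/z_j)^d\big)$. At all times $f_j$ is the exponential of an affine function, restricted to a convex body. This body contains $v+z_jB$, because $|\langle\theta-v,x\rangle|\le z_j$ on that set. Since $B$ is symmetric, Jensen's inequality gives $Z_j\ge f_j(v)\,\mathrm{vol}(z_jB)$. A cut does not change $f_j(v)$ and cannot increase $Z_j$. $\blacksquare$

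Given $x$, let $X_j=\langle\theta,x\rangle$, where $\theta$ has density $f_j/Z_j$. Then $X_j$ has a log-concave density. Let $\sigma_j>0$ be its standard deviation. To allow for estimation error, let $m_j$ and $s_j$ be any numbers with

$$|m_j-\mathbb EX_j|\le\sigma_j,\qquad\sigma_j\le s_j\le2\sigma_j .\tag{6}$$

The floor and slack of level $j$ are

$$b_j=m_j-z_j-2j^2s_j,\qquad\omega_j=z_j+3j^2s_j .$$

We write $Z_j'$ for the value of $Z_j$ at the end of the round.

**Lemma 3.** (i) After a refusal at $y=b_j$, the cut gives $\Delta\Gamma_j\le-1$.

(ii) Suppose $\omega_j\le1$. After a sale at $y\ge b_j$, cutting and tilting give

$$\Delta\Gamma_j\le c_j\ln\Big(e^{\omega_j/c_j}-\mathbb P(X_j<y-z_j)\Big)-(u-y)\le\omega_j-(u-y).$$

*Proof.* We use the standard estimates collected in Lemma 5 of Appendix A.

(i) By Lemma 5(b), $Z_j'/Z_j=\mathbb P(X_j\le m_j-2j^2s_j)\le e^{2-2j^2}\le e^{-j^2}$. The claim follows from $c_jj^2\ge1$.

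(ii) The tilt multiplies $f_j(v)$ by $e^{(u-y)/c_j}$, so $\Delta\Gamma_j=c_j\ln(Z_j'/Z_j)-(u-y)$. Moreover,

$$\frac{Z_j'}{Z_j}=\mathbb E\Big[\mathbf 1\{X_j\ge y-z_j\}\,e^{(X_j-y)/c_j}\Big]\le\mathbb E\,e^{(X_j-y)_+/c_j}-\mathbb P(X_j<y-z_j).$$

We have $(X_j-y)_+\le(m_j-b_j)+|X_j-m_j|$ and $s_j/c_j\le j^2s_j\le1/3$. By Lemma 5(c), the last expectation is at most $\exp\big((z_j+2j^2s_j+4s_j)/c_j\big)\le e^{\omega_j/c_j}$. $\blacksquare$

Part (ii) holds however large $u-y$ is. This is what replaces a bound on the width.

### 4.3 Combining the Scales

We charge each sale to the level with the smallest slack. We also price high enough that a sale removes a little mass from some level, and this mass pays for the slack.

> **Algorithm 1: Cut and Tilt**
>
> Initialize $\hat v=0$ and $f_j=\mathbf 1_{2B}$ for $j_0\le j\le J$. In every round:
>
> 1. **Receive** $x$. Let the *anchor* $a\in\{0\}\cup\{j_0,\dots,J\}$ be a level of smallest slack, and put $\omega=\omega_a$.
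> 2. If $\omega<e^{-J/2}$, **post** $y=b_a$.
> 3. Otherwise put $\alpha_j=2j^2\omega$, and call $j\in\{j_0,\dots,J\}$ *eligible* if $\alpha_j\le1/4$. For each eligible $j$, choose $q_j$ with $\alpha_j\le\mathbb P(X_j<q_j)\le2\alpha_j$. **Post**
> $$y=\max\Big\{b_a,\ \min_{j\text{ eligible}}(q_j+z_j)\Big\}.$$
> 4. **Observe** whether the item sells, and **cut** every $f_j$.
> 5. If $a=0$, apply (5). If $a\ne0$ and the item sold, **tilt** $f_a$.

We always have $\omega\le\omega_0=e^{-j_0}$. Since $2j_0^2e^{-j_0}\le1/4$, level $j_0$ is eligible, so Step 3 is well defined. With exact means, standard deviations and quantiles, the algorithm is deterministic.

**Theorem 1 (Regret Guarantee).** There is an absolute constant $C$ such that, for every norm, every $T\ge d$, and every admissible $v$ and sequence of contexts, Algorithm 1 satisfies

$$\mathrm{Reg}_T\le\sum_{t=1}^T\ell_t\le d\,(\Lambda+C).$$

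Step 3 takes the minimum over eligible levels, so a refusal is a deep cut at many scales at once. The next lemma quantifies this, and it is the source of the leading constant.

**Lemma 4.** After a refusal at a price $y>b_a$, we have $\sum_{j=j_0}^J\Delta\Gamma_j\le-1$.

*Proof.* Write $\omega=e^{-L}$. The price came from Step 3, so $j_0\le L\le J/2$, and $y\le q_j+z_j$ for every eligible $j$. We claim that for all $j_0\le j\le J$,

$$Z_j'/Z_j\le28j^2\max\{\omega,\ z_j/\omega\}=28j^2e^{-\min\{L,\ j-L\}} .\tag{7}$$

If $j$ is not eligible, or if $z_j>\omega/2$, the right side exceeds $1$ and there is nothing to prove.

Otherwise, $\omega_j\ge\omega$ gives $s_j\ge\omega/(6j^2)$. By Lemma 5(a), the density of $X_j$ is then at most $12j^2/\omega$. Hence

$$Z_j'/Z_j\le\mathbb P(X_j\le q_j+2z_j)\le4j^2\omega+24j^2z_j/\omega ,$$

which proves (7).

Also $Z_j'\le Z_j$, and no level is tilted after a refusal. So $\Delta\Gamma_j\le-c_jh_L(j)$, where

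$$h_L(j)=\big(\min\{L,j-L\}-\ln(28j^2)\big)_+ .\tag{8}$$

The function $h_L$ vanishes for $j\le L$, and in particular for $j<j_0$. It is nonincreasing for $j\ge 2L$, and in particular for $j\ge J$. Therefore

$$\sum_{j=j_0}^Jc_jh_L(j)\ge\sum_{j\ge1}c(j)h_L(j).$$

Since $L\ge16$, the last sum is at least $1$ by Lemma 6 in Appendix A. $\blacksquare$

The calculation behind Lemma 6 is that $\int_L^\infty s^{-2}\min\{L,s-L\}\,ds=\ln2$ for every $L$. The second term of $c(j)$ absorbs the lower-order errors.

*Proof of Theorem 1.* Let $\Gamma=\Gamma_0+\sum_{j=j_0}^J\Gamma_j$. We show that in every round

$$\ell+\Delta\Gamma\le e^{-J/2}.\tag{9}$$

By Lemma 2, no potential other than the anchor's can increase. There are four cases.

*A refusal at $y=b_a$.* Lemma 1 or Lemma 3(i) gives $\Delta\Gamma_a\le-1=-\ell$.

*A refusal at $y>b_a$.* Here $\Gamma_0$ is unchanged, and Lemma 4 gives $\Delta\Gamma\le-1=-\ell$.

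*A sale in Step 2.* Lemma 1 or Lemma 3(ii) gives $\ell+\Delta\Gamma_a\le\omega<e^{-J/2}$.

*A sale in Step 3.* Let $i$ attain the minimum in Step 3. Then $y-z_i\ge q_i$, so $\mathbb P(X_i<y-z_i)\ge\alpha_i$.

- If $i\ne a$, then $\Delta\Gamma_i\le c_i\ln(1-\alpha_i)\le-2\omega$. Lemma 1 or Lemma 3(ii) gives $\ell+\Delta\Gamma_a\le\omega$. The sum is negative.
- If $i=a$, then $\omega/c_a\le\alpha_a/2\le1/8$, so $e^{\omega/c_a}\le1+\alpha_a$. The first inequality of Lemma 3(ii) gives $\ell+\Delta\Gamma_a\le0$.

This proves (9). Summing over rounds and using $\Gamma\ge0$ gives

$$\sum_{t=1}^T\ell_t\le Te^{-J/2}+\frac{\rho^2}{\varepsilon^2}+d\sum_{j=j_0}^Jc_j(j+\ln2).$$

The first term is at most $d$, and the second is at most $4e^{32}d$.

For the third term, the quantities $\sum_jc_j$, $Jc_J$ and $\sum_jj^{-3/2}$ are bounded by absolute constants. Hence

$$\sum_{j=j_0}^Jc_j(j+\ln2)\le\frac1{\ln2}\sum_{j=j_0}^{J-1}\frac1j+O(1)\le\log_2\frac J{j_0}+O(1).$$

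Finally, $j_0\ge\frac12(1+\ln(d/\rho^2))$ gives $J/j_0\le1+\frac{4\ln(T/d)}{1+\ln(d/\rho^2)}$. So $\log_2(J/j_0)\le\Lambda+2$. $\blacksquare$

### 4.4 Polynomial-Time Implementation

Algorithm 1 uses $f_j$ only through rough estimates of a mean, a standard deviation and a quantile. Cuts and tilts preserve log-concavity, so sampling provides all three.

**Proposition 2.** Given a separation oracle for $B$ in coordinates satisfying (3), Algorithm 1 has a randomized implementation that uses $\mathrm{poly}(d,T)$ arithmetic operations and oracle calls and has $\mathbb E[\mathrm{Reg}_T]\le d(\Lambda+C)+1$.

See Appendix B for the proof.

## 5 Matching Lower Bounds

**Theorem 2 (Lower Bound).** Let $2\le p\le\infty$, and read $p/(p+1)$ as $1$ when $p=\infty$.

(i) For all $T\ge d$, $\quad R^*(B_p,T)\ge d\,\big(\Lambda_p-\log_2\ln(e\Lambda_p)-6\big)$.

(ii) For all $T\ge1$, $\quad R^*(B_p,T)\ge\frac1{256}\min\{d,\lfloor T^{p/(p+1)}\rfloor\}$.

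The proof is in Appendix C. It uses a uniform prior, as Kleinberg and Leighton (2003) do, and independent copies of the one-dimensional problem, as Liu et al. (2021) do. The constant comes from a one-step inequality for the doubly logarithmic width of the posterior.

**Corollary 1 (Minimax Regret).** For $2\le p\le\infty$ and $T\ge d^{1+1/p}$,

$$R^*(B_p,T)=\Theta(d\Lambda_p)$$

with absolute constants. Moreover, $R^*(B_p,T)/(d\Lambda_p)\to1$ as $\Lambda_p\to\infty$, uniformly in $d$ and $p$. At shorter horizons, $R^*(B_\infty,T)=\Theta(T)$ for $T\le d$, and $R^*(B_2,T)=\Theta(T^{2/3})$ for $T\le d^{3/2}$.

*Proof.* Since $\Lambda_p\ge1$, Theorem 1 gives the first upper bound. For the lower bound, use Theorem 2(i) when $\Lambda_p\ge20$ and Theorem 2(ii) otherwise. The limit follows from Theorems 1 and 2(i). At shorter horizons, Theorem 2(ii) is matched by always posting $0$ when $p=\infty$, and by Proposition 1 when $p=2$. $\blacksquare$

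In particular, the lower bound of order $d\log\log T$ for the cube does not carry over to the Euclidean ball at polynomial horizons.

## 6 Comparison with Liu et al. (2021)

Their algorithm also keeps an enlarged version space at each scale. It selects one scale from the width of the version space in the direction $x$, and prices at a low quantile of the uniform distribution at that scale. There are three main differences.

First, we tilt the distributions. This lets us select a scale from standard deviations instead of widths, and removes the $d\log d$ term. The tilt is applied only at the level where it is cheapest, and its cost may be paid by a different level.

Second, their analysis credits a refusal to a single scale. We use closely spaced scales and credit a refusal to all of them, which gives the optimal constant.

Third, we assign all scales coarser than about $\rho/\sqrt d$ to a perceptron, at a total cost of $O(d)$. On the Euclidean ball this saves the first $\log_2\ln d$ doublings of precision, which accounts for the difference between the ball and the cube.

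## 7 Summary and Open Issues

We determined the minimax regret of contextual pricing on the cube and the Euclidean ball for every dimension and horizon, together with its leading constant whenever the regret per dimension diverges. Two directions remain open.

**Lower-Order Terms and Other Norms.** Theorems 1 and 2 differ by $d\log_2\ln(e\Lambda_p)+O(d)$. For the loss (2) they differ only by $O(d)$ (Remark 1). We do not know the exact second-order term for (1). We also do not claim that $\Lambda$ is the right quantity for every norm.

**Practical Algorithms.** The constant $C$ in our proof is very large, and we have not tried to optimize it. Sampling from log-concave densities is polynomial but slow. Can the same regret be achieved with $O(d^2)$ arithmetic operations per round?

## A Technical Lemmas

We use three facts from Lovász and Vempala (2007, Section 5):

1. One-dimensional marginals of a log-concave density are log-concave.
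2. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$.
3. A random variable $X$ with such a density satisfies $\mathbb P(|X-\mathbb EX|\ge r\sigma)\le e^{1-r}$ for all $r\ge0$.

**Lemma 5.** Let $X$ have a log-concave density, and let $m,s$ satisfy (6). Then:

(a) the density of $X$ is at most $2/s$;

(b) $\mathbb P(|X-m|\ge rs)\le e^{2-r}$ for all $r\ge0$;

(c) $\mathbb E\,e^{\lambda|X-m|/s}\le e^{4\lambda}$ for $0\le\lambda\le1/2$.

*Proof.* Part (a) follows from $s\le2\sigma$. Part (b) is trivial for $r\le2$. For $r>2$, the event implies $|X-\mathbb EX|\ge(r-1)\sigma$, and the third fact applies. By (b), $|X-m|/s$ is stochastically dominated by $2$ plus a standard exponential variable. So the expectation in (c) is at most $e^{2\lambda}/(1-\lambda)\le e^{4\lambda}$. $\blacksquare$

**Lemma 6.** For every real $L\ge16$, the function (8) satisfies $\sum_{j\ge1}c(j)h_L(j)\ge1$.

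*Proof.* We treat the two terms of $c(j)$ separately. For $j>L$ we have $\min\{L,j-L\}=\int_L^{2L}\mathbf 1\{j>s\}\,ds$. Also $\sum_{j>s}j^{-2}\ge1/(s+1)$. Hence

$$\sum_{j>L}\frac{\min\{L,j-L\}}{j^2}\ge\ln\frac{2L+1}{L+1}\ge\ln2-\frac1L\ge\ln2-\frac{0.25}{\sqrt L}.$$

For $L\ge16$ we have $\ln(28L^2)+2\le3\sqrt L$ and $L-1\ge15L/16$. Hence

$$\sum_{j>L}\frac{\ln(28j^2)}{j^2}\le\int_{L-1}^\infty\frac{\ln(28s^2)}{s^2}\,ds=\frac{\ln(28(L-1)^2)+2}{L-1}\le\frac{3.2}{\sqrt L}.$$

Since $3.45/\ln2<5$, these two bounds give

$$\sum_j\frac{h_L(j)}{j^2\ln2}\ge1-\frac5{\sqrt L}.$$

Next, there are at least $15L/16$ integers in $[2L,3L]$. Each of them has $h_L(j)\ge L-\ln(252L^2)\ge L/4$. So

$$\sum_j\frac{400\,h_L(j)}{j^{5/2}}\ge400\cdot\frac{15L}{16}\cdot\frac L4\cdot(3L)^{-5/2}\ge\frac6{\sqrt L}.$$

Adding the last two displays proves the lemma. $\blacksquare$

## B Proof of Proposition 2

We use the following consequence of log-concave sampling (Lovász and Vempala, 2007). Suppose a convex body has a membership oracle, contains a known Euclidean ball of radius $r$, and lies in a ball of radius $R$. Then a density on it proportional to $e^{\langle g,\theta\rangle}$ can be sampled to total variation error $\xi$ in time $\mathrm{poly}(d,R/r,R\|g\|_2,1/\xi)$.

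**Sampling from $f_j$.** The support of $f_j$ lies in $2\rho B_2$. The gradient of $\ln f_j$ has norm at most $T/c_j\le TJ^2$.

To find an inner ball, consider the points of $\frac32B$ that survive all past cuts when $z_j$ is replaced by $z_j/2$. This convex set has a separation oracle and contains $v+\frac{z_j}2B_2$, so the ellipsoid method finds a point $\theta_0$ in it. Then $\theta_0+\frac{z_j}2B_2$ lies in the support of $f_j$.

Since $1/z_j\le e^J=\mathrm{poly}(d,T)$, sampling takes polynomial time. None of these statements depends on the accuracy of earlier estimates.

**Estimation.** Let $\gamma=1/(3T^2J)$. By the tail bound in Appendix A, the fourth central moment of $X_j$ is $O(\sigma_j^4)$. By Chebyshev's inequality, $O(1/\gamma)$ samples give, with probability at least $1-\gamma$, an empirical mean within $\sigma_j$ of $\mathbb EX_j$ and an empirical standard deviation in $[\frac34\sigma_j,\frac32\sigma_j]$. Multiplying the latter by $4/3$ gives (6).

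In Step 3 we have $J\ge2j_0$, so $J=\lceil2\ln(T/d)\rceil$ and $\alpha_j\ge2e^{-J/2}\ge d/T$. By a Chernoff bound, the empirical $\frac32\alpha_j$-quantile of $O(T\log(1/\gamma))$ fresh samples is a valid $q_j$ with probability at least $1-\gamma$.

Choose $\xi$ so that the sampling errors total at most $\gamma$ for each level and round. A union bound shows that all estimates are valid with probability at least $1-1/T$, and then Theorem 1 applies. Otherwise the regret is at most $T$, because negative prices are replaced by $0$. $\blacksquare$

## C Proofs for Section 5

### C.1 A Single Item

**Lemma 7.** Let $U$ be uniform on an interval of length $w_0\le1/4$ contained in $[\kappa,1]$, where $\kappa>0$. Any seller who prices an item of value $U$ for $n\ge1$ rounds has expected regret at least

$$\kappa\cdot\max\left\{\log_2\frac{8+\ln n}{8+2\ln(1/w_0)},\ \ \frac{\min\{1,nw_0\}}4\right\}.$$

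*Proof.* By conditioning on the seller's randomness, we may assume it is deterministic. Before each round, the posterior of $U$ is uniform on an interval of some length $w\le w_0$. Let $\beta$ be the posterior probability of a refusal at the posted price. The next length $w'$ equals $\beta w$ with probability $\beta$, and $(1-\beta)w$ otherwise.

The conditional expected regret of the round is at least $\kappa g$, where

$$g=\beta+(1-\beta)^2\,\frac w2\ \ge\ (1-w)\beta+\frac w2 .\tag{10}$$

Let $G$ be the expected sum of $g$ over the $n$ rounds, and let $w_n$ be the final length. We bound $G$ from below. Lengths never increase, so (10) gives

$$\mathbb E\,w_n\le2G/n .\tag{11}$$

*The first bound.* Put $M=4+\ln(1/w)$, and define $M'$ from $w'$ in the same way. Conditionally on the past,

$$\mathbb E\ln\frac{M'}M=\beta\ln\Big(1+\frac{\ln(1/\beta)}M\Big)+(1-\beta)\ln\Big(1+\frac{\ln(1/(1-\beta))}M\Big),$$

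where a term of probability zero is omitted.

For the first term, use $\ln(1+s)\le\ln2+(s-1)/2$ and $\beta\ln(w/\beta)\le w/e$. This bounds it by

$$\beta\ln2+\frac{\beta\ln(w/\beta)-4\beta}{2M}\le\beta\ln2+\frac{w/e-4\beta}{2M}.$$

The second term is at most $\beta/M$, because $(1-\beta)\ln(1/(1-\beta))\le\beta$. For $w\le1/4$ we have $wM\ln2\le1$ and $1/(eM)\le\ln2$. Therefore

$$\mathbb E\ln\frac{M'}M\le\beta\ln2-\frac\beta M+\frac w{2eM}\le\Big((1-w)\beta+\frac w2\Big)\ln2\le g\ln2 .$$

The function $\phi(w)=\log_2(4+\ln(1/w))$ is convex and decreasing on $(0,1]$. Summing over rounds and applying Jensen's inequality gives

$$G\ge\phi(\mathbb E\,w_n)-\phi(w_0).$$

If $G\le\sqrt n/2$, then (11) gives $\mathbb E\,w_n\le n^{-1/2}$, and the first bound follows. Otherwise $G>\sqrt n/2\ge\log_2(1+\frac18\ln n)$, which also implies it.

*The second bound.* Conditionally on the past,

$$\mathbb E\,w'=w\big(\beta^2+(1-\beta)^2\big)\ge w-2w_0\,g .$$

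Hence $\mathbb E\,w_n\ge w_0(1-2G)$. Combining this with (11) gives

$$G\ge\frac{nw_0}{2(1+nw_0)}\ge\frac{\min\{1,nw_0\}}4 .\qquad\blacksquare$$

### C.2 Proof of Theorem 2

Fix an integer $1\le k\le\min\{d,T\}$ and a number $0<\delta\le1/4$. Put $w_0=\delta^2k^{-1/p}$ and $n=\lfloor T/k\rfloor$.

**The instance.** Use the contexts

$$x^{(1)}=e_1,\qquad x^{(i)}=(1-\delta)e_1+\delta e_i\quad(2\le i\le k).$$

Each has $\ell_1$ norm $1$, so it is admissible for $B_p$. Draw $U_1$ uniformly from $[1-\delta-w_0,\,1-\delta]$. Draw $U_2,\dots,U_k$ uniformly from $[(1-\delta)^2-w_0,\,(1-\delta)^2]$, with all draws independent. Define

$$v_1=U_1,\qquad v_i=\frac{U_i-(1-\delta)U_1}\delta\quad(2\le i\le k),\qquad v_i=0\quad(i>k).$$

Then $\langle v,x^{(i)}\rangle=U_i\in[1-2\delta,1]$. For $i\ge2$ we have $|v_i|\le w_0/\delta$, so

$$\|v\|_p\le1-\delta+k^{1/p}w_0/\delta=1 .$$

Present each context for $n$ consecutive rounds. Fill any remaining rounds with $x^{(1)}$, which contributes nonnegative regret. The value $U_i$ is independent of everything seen before its block. So Lemma 7 applies to each of the $k$ blocks, with $\kappa=1-2\delta$. A lower bound on the average over $v$ is also a lower bound for some fixed $v$.

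**Part (ii).** Take $\delta=1/4$ and $k=\min\{d,\lfloor T^{p/(p+1)}\rfloor\}$. Then $T/k\ge k^{1/p}$, so $n\ge k^{1/p}/2$ and $nw_0\ge1/32$. Each block contributes at least $\frac12\cdot\frac1{128}$, for a total of $k/256$.

**Part (i).** Write $\Lambda=\Lambda_p$. The claim is trivial if $\Lambda<2$, so assume $\Lambda\ge2$. Put $A=\ln(T/d)$ and $D=1+\frac2p\ln d$, so that $A/D=2^\Lambda-2\ge2^{\Lambda-1}$.

Take $k=d$ and $\delta=1/(4\Lambda)$. Then $8+\ln n\ge A$, and

$$8+2\ln(1/w_0)=7+4\ln(4\Lambda)+D\le14D\ln(e\Lambda).$$

The first term in the maximum of Lemma 7 is therefore at least

$$G_0:=\Lambda-5-\log_2\ln(e\Lambda).$$

Since $G_0\le\Lambda$, each block contributes at least $(1-\frac1{2\Lambda})G_0\ge G_0-\frac12$. Summing over the $d$ blocks proves the claim. $\blacksquare$

**Remark 1.** For the loss (2), the proof of Lemma 7 applies without the factor $\kappa$. Taking $\delta=1/4$ in Part (i) then gives the lower bound $d(\Lambda_p-5)$. So for all $T\ge d$, the minimax value of the number of refusals plus the total underpricing is $d\Lambda_p\pm O(d)$.
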